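# A Matrix Multiplication Lower Bound for Exact Multivariate Interpolation at Scattered Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m\ge 2$, $n\ge 1$ and $N=\binom{m+n}{n}$. We consider interpolation by polynomials of degree at most $n$ at $N$ nodes in $\mathbb R^m$ that are part of the input. We prove that every exact algorithm built from real arithmetic and comparisons needs $\Omega\big((mN)^{\omega/2}\big)$ multiplications and divisions. Here $\omega$ is the exponent of matrix multiplication, and the constant is independent of $m$ and $n$. The bound holds for almost every input, even if only one value or one coefficient of the interpolant is requested. In the worst case it also holds for deciding whether the nodes are unisolvent. In this model, quasi-linear interpolation at scattered nodes is therefore impossible, already in the plane, unless $\omega=2$. With the recently announced value $\omega=9/4$, the bound is the input size to the power $9/8$. The proof constructs node sets at which the multivariate Vandermonde determinant agrees, to leading order, with the determinant of a general matrix of order $\Theta(\sqrt{mN})$.

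## 1 Introduction

Polynomial interpolation underlies quadrature rules, difference stencils and many solvers for differential equations. Often the nodes are fixed by a measurement or a simulation and cannot be chosen. Let $\Pi_{m,n}$ be the space of real polynomials in $m$ variables of degree at most $n$, and write $N=N(m,n)=\binom{m+n}{n}$ for its dimension. The *polynomial interpolation problem* (PIP) then takes the following form.

**Problem 1 (PIP at prescribed nodes).** Let nodes $P=(p_1,\dots,p_N)$ in $\mathbb R^m$ and values $f\in\mathbb R^N$ be given.

i) Decide whether $P$ is *unisolvent*, that is, whether no nonzero $Q\in\Pi_{m,n}$ vanishes on $P$.

ii) If it is, determine the polynomial $Q_{P,f}\in\Pi_{m,n}$ with $Q_{P,f}(p_j)=f_j$ for all $j$.

The input consists of $(m+1)N$ numbers. The Vandermonde matrix has $N^2$ entries, so one hopes to avoid forming it.

**Question 1.** Can Problem 1 be solved with $(mN)^{1+o(1)}$ operations? If not, is this possible for random nodes, for small perturbations of a good grid, or when only one value of $Q_{P,f}$ is needed?

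In one variable the answer is classical [16, 8].

**Theorem 0.** *For $m=1$, the coefficients of $Q_{P,f}$ can be computed with $O(N\log N)$ nonscalar multiplications and divisions, and this order is optimal.*

In several variables, fast methods exist when the algorithm may choose the nodes. Hecht, Hoffmann, Cheeseman and Sbalzarini [10] construct nodes by a recursion over hyperplanes and interpolate in $O(N^2)$ operations. On downward closed subsets of tensor grids, which include the Newton nodes of [10], van der Hoeven and Schost [11] achieve quasi-linear cost. The authors of [10] name scattered nodes as the main practical limitation of their method, and they point to the lack of an efficient test for unisolvence.

For prescribed nodes, displacement rank methods [7] need $N^{(\omega+1)/2+o(1)}$ operations in the plane. Over finite fields, Mohapatra [13] obtains nearly quadratic time for spaces of large individual degree. He observes that no nearly linear algorithm is known even for two variables, although one is known for the inverse task of multipoint evaluation [12]. We know of no earlier lower bound that exceeds the input size by more than a logarithmic factor.

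### 1.1 Statement of Contribution

We prove that exact algebraic algorithms for either part of Problem 1 need $\Omega((mN)^{\omega/2})$ operations, uniformly in $m\ge2$ and $n\ge1$. This is the cost of multiplying two dense matrices that have as many entries as the input. For such algorithms, every part of Question 1 has a negative answer unless $\omega=2$.

The inequality $\omega\le 9/4$ is proved in [14], and the preprint [15] announces equality. We have not checked [15], and none of our proofs uses it. Given its result, our bound is $\Omega((mN)^{9/8})$.

The main new ingredient is geometric. We show that the Vandermonde determinant, which depends on only $mN$ variables, degenerates to a general determinant with $\Theta(mN)$ independent entries. The first-order calculation behind this is modelled on the Petri map and on Kempf's description of the tangent cones of theta divisors [3].

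The passage from determinants to matrix multiplication is due to earlier authors. Baur and Strassen [4] proved the lower bound for the determinant, and related problems of linear algebra are treated in [9]. Andrews [1], building on [2], extended the bound to all nonzero multiples of the determinant. The case $n=1$ of our results is essentially his theorem. We include a proof of the variant that we need.

### 1.2 Paper Outline

Section 2 states the results. Section 3 explains why one dimension is different, and Section 4 fixes notation. Section 5 constructs the node sets, and Section 6 derives the lower bounds. Section 7 gives consequences for related tasks, and Section 8 discusses limitations.

## 2 Main Results

We use the standard algebraic model [8].

**Definition 1.** A *computation tree* is a finite rooted tree. Each inner vertex either applies one of $+,-,\times,/$ to inputs, real constants or earlier results, or branches according to whether such a value is negative, zero or positive. Each leaf returns such a value, or "yes" or "no". A run that divides by zero returns nothing. The *cost* of a run is its number of *nonscalar* steps, namely products of two nonconstant values and divisions by nonconstant values.

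Additions, multiplications by constants and comparisons are thus free. We take $\omega$ over $\mathbb C$.

We allow any finite-dimensional space $\Pi$ with
$$\Pi_{m,n}\subseteq\Pi\subseteq\mathbb R[x_1,\dots,x_m].$$
There are then $M=\dim\Pi$ nodes, and unisolvence and $Q_{P,f}$ refer to $\Pi$. Problem 1 is the case $\Pi=\Pi_{m,n}$. Put
$$B(m,n)=c\,\big(m\,N(m,n)\big)^{\omega/2}-1,$$
where $c>0$ is an absolute constant fixed in Section 6.3.

**Theorem 1 (Main Result I).** *Let $m\ge2$, $n\ge1$, and let $\lambda\neq0$ be a linear functional on $\Pi$. For every computation tree, the inputs $(P,f)$ on which it returns $\lambda(Q_{P,f})$ at cost less than $B(m,n)$ form a set of Lebesgue measure zero.*

The functional may be a coefficient, a point value, a derivative or an integral. The theorem applies to a tree that is correct only on an arbitrarily small open set of inputs. It also applies to algorithms that draw random bits, since a countable union of null sets is null.

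**Theorem 2 (Main Result II).** *Let $m\ge2$ and $n\ge1$. Every computation tree that decides unisolvence for all $P\in(\mathbb R^m)^M$ has a run of cost at least $B(m,n)$.*

Both results rest on the following property of the Vandermonde matrix $V_{m,n}(P)$ of $\Pi_{m,n}$.

**Theorem 3 (Main Result III).** *There is an absolute constant $c_0\in(0,1]$ with the following property. For all $m\ge2$ and $n\ge1$ there are an integer $r\ge c_0\sqrt{mN}$, a list of nodes $P_0\in\mathbb R^{mN}$ and a surjective linear map $X:\mathbb R^{mN}\to\mathbb R^{r\times r}$ such that*
$$\det V_{m,n}(P_0+\varepsilon\delta)=\varepsilon^r\det X(\delta)+O(\varepsilon^{r+1}).\tag{1}$$

Surjectivity forces $r\le\sqrt{mN}$, so the order of $r$ is optimal.

## 3 Interpolation in Dimension 1

For $m=1$ and $w(x)=\prod_j(x-p_j)$ we have
$$\det V_{1,n}(P)=\prod_{i<j}(p_j-p_i),\qquad Q_{P,f}(x)=w(x)\sum_{j}\frac{f_j}{w'(p_j)(x-p_j)}.$$
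Unisolvence is decided by sorting. Product and remainder trees applied to the second formula give the upper bound in Theorem 0.

Since the determinant splits into linear factors, so does its lowest Taylor term at any point. The general determinant is irreducible. Hence (1) is impossible in one variable as soon as $r\ge2$.

## 4 Multivariate Polynomials

For a basis $q_1,\dots,q_M$ of $\Pi$, put $V_\Pi(P)=(q_j(p_i))_{i,j}$. Then $P$ is unisolvent exactly when $\det V_\Pi(P)\ne0$. Point evaluations span the dual of $\Pi$, so $\det V_\Pi$ is a nonzero polynomial and unisolvent node sets are dense.

**Definition 2.** A *degeneration* $\tau$ is a family $(\tau_\varepsilon)_{\varepsilon>0}$ of invertible real affine maps whose coefficients are Laurent polynomials in $\varepsilon$. For a nonzero polynomial $G$ there are a unique integer $a$ and a unique polynomial $G^\tau\ne0$ with
$$G\circ\tau_\varepsilon=\varepsilon^a\big(G^\tau+O(\varepsilon)\big).$$

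Clearly $(GH)^\tau=G^\tau H^\tau$. If $G$ is real and $G^\tau$ takes both signs, then so does $G$. The first lemma reduces a general space $\Pi$ to $\Pi_{m,n}$.

**Lemma 1.** *Let $\tau_\varepsilon$ divide the last $M-N$ nodes by $\varepsilon$. Then*
$$(\det V_\Pi)^\tau=\det V_{m,n}(p_1,\dots,p_N)\;\Theta(p_{N+1},\dots,p_M)$$
*for a nonzero polynomial $\Theta$.*

*Proof.* A change of basis multiplies the determinant by a nonzero constant. We may therefore extend the monomial basis $q_1,\dots,q_N$ of $\Pi_{m,n}$ degree by degree. The remaining $q_j$ then have degrees $d_j>n$ and linearly independent leading forms $\hat q_j$.

After the substitution, multiply each row $i>N$ by $\varepsilon^{n+1}$ and each column $j>N$ by $\varepsilon^{d_j-n-1}$. As $\varepsilon\to0$, the lower left block tends to zero and the upper right block stays bounded. The lower right block tends to $(\hat q_j(p_i))_{i,j>N}$, whose determinant is a nonzero polynomial. ∎

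Let $\Pi_{m,n}^*$ be the dual of $\Pi_{m,n}$, and let $e(p)\in\Pi_{m,n}^*$ be evaluation at $p$. For a set or list $S$ of points, define
$$E(S)=\operatorname{span}\{e(p):p\in S\},\qquad T(S)=\operatorname{span}\{e(p),\partial_1e(p),\dots,\partial_me(p):p\in S\}.$$
Thus $T(S)$ records values and gradients on $S$. For subspaces $W,Z\subseteq\Pi_{m,n}^*$, write
$$\operatorname{rk}_ZW=\dim(W+Z)-\dim Z.$$

## 5 Singular Node Sets

We construct $P_0$ from $r$ groups of nodes, each containing one node too many. Moving the $i$-th group will control the $i$-th row of $X$. Nodes are counted by their position in a list and may coincide.

### 5.1 A Criterion

**Lemma 2.** *Let $S_1,\dots,S_r$ be finite lists of points, and put $Z_0=0$ and $Z_i=E(S_1)+\dots+E(S_i)$. Suppose that for every $i$:*

*i) deleting any one node of $S_i$ leaves nodes whose evaluations form a basis of $Z_i/Z_{i-1}$;*

*ii) $\operatorname{rk}_{Z_r}T(S_i)\ge r$.*

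*Then the concatenation $S$ of these lists extends to a list $P_0$ of $N$ nodes that satisfies (1) with a surjective $X$.*

*Proof.* By i), $|S|=\dim Z_r+r$. Also by i), there are relations $\sum_p\mu_i(p)e(p)=0$ such that $\mu_i$ is supported on $S_1,\dots,S_i$ and is nonzero at every node of $S_i$. These $r$ relations are linearly independent.

By ii), there are spaces $W_i$ of dimension $|S|$ with $Z_r\subseteq W_i\subseteq Z_r+T(S_i)$. In particular, $|S|\le N$. Since evaluations span $\Pi_{m,n}^*$, a generic list $R$ of $N-|S|$ further points satisfies
$$W_i\oplus E(R)=\Pi_{m,n}^*\qquad(1\le i\le r).\tag{2}$$
Put $P_0=(S,R)$. Then $V_{m,n}(P_0)$ has rank $N-r$, and the $\mu_i$ are a basis of its left kernel. Let $Q_1,\dots,Q_r$ be a basis of the polynomials in $\Pi_{m,n}$ that vanish on $P_0$.

Apply constant invertible row and column operations that turn $V_{m,n}(P_0)$ into $\operatorname{diag}(I,0)$. We use the $\mu_i$ for the last $r$ rows and the $Q_j$ for the last $r$ columns. These operations turn $V_{m,n}(P_0+\varepsilon\delta)$ into
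$$\begin{pmatrix}I+O(\varepsilon)&O(\varepsilon)\\ O(\varepsilon)&\varepsilon X(\delta)+O(\varepsilon^2)\end{pmatrix},\qquad X(\delta)_{ij}=\sum_{p\in S}\mu_i(p)\,\langle\nabla Q_j(p),\delta_p\rangle .$$
This gives (1) up to a nonzero constant, which we absorb into one row of $X$.

By (2), a linear combination of the $Q_j$ whose gradient vanishes on $S_i$ is zero. Since $\mu_i$ has no zero on $S_i$, displacements of $S_i$ produce every vector in row $i$ of $X$. They do not affect rows $1,\dots,i-1$. The rows can therefore be prescribed one after another, so $X$ is surjective. ∎

For example, $S_1=(p,p)$ satisfies the hypotheses with $r=1$, for all $m,n\ge1$.

### 5.2 The Planar Case

In the plane we use the hyperplane decomposition of [10], with one additional node on each of the first $r$ lines.

**Proposition 1.** *For $m=2$, identity (1) holds with $r=\lfloor(n+1)/2\rfloor$ and a surjective $X$.*

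*Proof.* Let $S_i$ consist of $n+3-i$ distinct points on the line $x_2=i$. By induction, the polynomials in $\Pi_{2,n}$ that vanish on $S_1,\dots,S_{i-1}$ form the space
$$(x_2-1)\cdots(x_2-i+1)\,\Pi_{2,n+1-i}.$$
Their restrictions to the line $x_2=i$ are all univariate polynomials of degree at most $n+1-i$. This proves condition i) of Lemma 2 and continues the induction.

The polynomials that vanish on all $r$ lists form the space $(x_2-1)\cdots(x_2-r)\,\Pi_{2,n-r}$. On the line $x_2=i$, their derivatives in $x_2$ are all univariate polynomials of degree at most $n-r$. Evaluation on $S_i$ has rank $n-r+1\ge r$ on this space, which proves ii). ∎

### 5.3 Lines in General Position

In higher dimensions each group must contain about $\sqrt{N/m}$ nodes, which is in general more than one line can carry. We will merge several lines into one curve. The next lemma, a slope argument of Harder–Narasimhan type, keeps the lines nearly independent.

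By homogenization, $\mathrm{GL}_{m+1}(\mathbb R)$ acts on $\Pi_{m,n}$ and on $\Pi_{m,n}^*$. It is classical that both representations are irreducible.

**Lemma 3.** *Let $W,Z\subseteq\Pi_{m,n}^*$ be subspaces. For all $g$ in a nonempty Zariski open subset of $\mathrm{GL}_{m+1}(\mathbb R)$,*
$$\operatorname{rk}_Z(gW)\ge\Big(1-\frac{\dim Z}{N}\Big)\dim W .$$

*Proof.* Fix $W$ and put $\varphi(Z)=\min_g\dim(gW\cap Z)$. The minimum is attained on a nonempty Zariski open set, and $\varphi$ is invariant under the group. Choosing one $g$ that attains the minimum for all four spaces below gives
$$\varphi(Z+Z')+\varphi(Z\cap Z')\ge\varphi(Z)+\varphi(Z').$$

Let $s$ be the maximum of $\varphi(Z)/\dim Z$ over $Z\ne0$. By this inequality, the spaces with $\varphi(Z)=s\dim Z$ are closed under sums. The largest of them is nonzero and invariant, so it is the whole space. Thus $s=\dim W/N$, and $\varphi(Z)\le\dim W\dim Z/N$ for every $Z$. ∎

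For a line $\ell$ we have
$$\dim E(\ell)=n+1,\qquad\dim T(\ell)=mn+1,$$
and any $n+1$ distinct points of $\ell$ generate both spaces. To see this, take $\ell$ to be the $x_1$-axis. Then $T(\ell)$ records the coefficients of $x_1^a$ for $a\le n$, and of $x_1^ax_l$ for $a<n$ and $l\ge2$.

The space $E(\ell)$ is the annihilator of the forms that vanish on the projective closure of $\ell$. Likewise, $T(\ell)$ is the annihilator of the forms that are singular along it. Hence $gE(\ell)=E(g\ell)$ and $gT(\ell)=T(g\ell)$ whenever $g\ell$ does not lie at infinity.

### 5.4 Rational Curves

For an integer $D\ge1$, let $\Gamma_D$ be the vector space of curves
$$\gamma(t)=b(t)+\sum_{j=1}^D\frac{v_j}{t-j},\qquad b\in\mathbb R[t]^m,\quad\deg b<D,\quad v_j\in\mathbb R^m .$$
The vector $e(\gamma(t))\prod_j(t-j)^n$ is a polynomial in $t$ of degree at most $n(2D-1)$. Its coefficients span $E(\gamma)$, so
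$$\dim E(\gamma)\le2nD.\tag{3}$$

**Lemma 4.** *Let $k=D(n+1)$, and let $Z\subseteq\Pi_{m,n}^*$ satisfy $\dim Z+D(mn+1)\le N/18$. Then some curve in $\Gamma_D$ carries a list $S$ of $k$ points with*
$$\operatorname{rk}_ZE(S)\ge\tfrac{17}{18}k,\qquad\operatorname{rk}_ZT(S)\ge\tfrac{17}{18}Dmn.\tag{4}$$

*Proof.* Choose lines $\ell_1,\dots,\ell_D$ successively. At step $j$, apply Lemma 3 to $E(\ell)$ and $Z+\sum_{i<j}E(\ell_i)$. Apply it also, with the same $g$, to $T(\ell)$ and $Z+\sum_{i<j}T(\ell_i)$. Both accumulated spaces have dimension at most $N/18$. Hence (4) holds for any list that consists of $n+1$ distinct points on each line.

Write $\ell_j=b_j+\mathbb Rv_j$, and choose $b$ of degree less than $D$ with $b(j)=b_j$. The curves
$$\gamma_\varepsilon(t)=b(t)+\varepsilon\sum_{j=1}^D\frac{v_j}{t-j}$$
belong to $\Gamma_D$. For $u=1,\dots,n+1$ they satisfy $\gamma_\varepsilon(j+\varepsilon/u)\to b_j+uv_j$ as $\varepsilon\to0$. Rank is lower semicontinuous, so these $k$ points satisfy (4) for small $\varepsilon>0$. ∎

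*Proof of Theorem 3.* For $m=2$, use Proposition 1. For $n=1$, take $P_0=0$, $r=m$, and let $X(\delta)$ have the rows $\delta_2-\delta_1,\dots,\delta_{m+1}-\delta_1$. Now let $m\ge3$ and $n\ge2$.

*Step 1: parameters.* From $N=\sum_j\binom mj\binom nj$ we obtain
$$N\ge mn\Big(1+\frac{(m-1)(n-1)}4\Big)\ge\frac{mn^2}4 .$$
Put $\kappa=1/600$ and $r=\lfloor\kappa\sqrt{mN}\rfloor$. All but finitely many pairs $(m,n)$ satisfy $r\ge1$ and $N\ge72mn$. For the exceptional pairs we use the example after Lemma 2 and decrease $c_0$.

For the other pairs, put $D=\lceil6r/(mn)\rceil$. Then
$$2nDr+D(mn+1)\le\frac{12r^2}m+2nr+12r+2mn\le\Big(12\kappa^2+4\kappa+12\kappa+\frac1{36}\Big)N\le\frac N{18}.\tag{5}$$

*Step 2: generic curves.* Choose $\gamma_1,\dots,\gamma_r\in\Gamma_D$ and real numbers $t_{i,a}$ for $1\le i\le r$ and $1\le a\le2nD+1$. We take the coefficients of the curves and the $t_{i,a}$ to be algebraically independent over $\mathbb Q$. Put $p_{i,a}=\gamma_i(t_{i,a})$.

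All spaces below are spanned by vectors whose entries are rational functions over $\mathbb Q$ of these parameters. Their dimensions at our choice are therefore at least as large as at any other admissible choice.

Fix $i$ and put $Z_i'=\sum_{j\ne i}E(\gamma_j)$. By (3) and (5), Lemma 4 applies to $Z_i'$. This space does not depend on $\gamma_i$ or on the $t_{i,a}$. Hence (4) holds for $Z=Z_i'$ and the list $(p_{i,1},\dots,p_{i,k})$, where $k=D(n+1)\le2nD$.

*Step 3: condition i).* Put $Z_i=\sum_{j\le i}E(\gamma_j)$ and $d_i=\dim Z_i/Z_{i-1}$. Since $Z_{i-1}\subseteq Z_i'$, we have
$$\tfrac{17}{18}k\le d_i\le2nD.$$
Let $S_i=(p_{i,1},\dots,p_{i,d_i+1})$. Some $d_i$ points of $\gamma_i$ give a basis of $Z_i/Z_{i-1}$. By genericity, any $d_i$ nodes of $S_i$ do so. Thus $Z_i=E(S_1)+\dots+E(S_i)$, and condition i) of Lemma 2 holds.

*Step 4: condition ii).* The list $S_i$ omits at most $k/18$ of the points $p_{i,1},\dots,p_{i,k}$. Each omitted point lowers the second rank in (4) by at most $m+1$. Passing from $Z_i'$ to $Z_r$ lowers it by at most $2nD$. Since $m\ge3$ and $(m+1)(n+1)\le2mn$,
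$$\operatorname{rk}_{Z_r}T(S_i)\ge Dmn\Big(\frac{17}{18}-\frac2{18}-\frac23\Big)=\frac{Dmn}6\ge r .$$
Lemma 2 completes the proof. ∎

## 6 Complexity Theory

The *border rank* $\underline R$ of a complex tensor of order three is the least $k$ such that the tensor is a limit of sums of $k$ tensors of rank one. We use three standard facts [8, Chapter 15]:

- Border rank does not increase under linear maps on the three factors.
- The set of tensors with $\underline R\le k$ is closed.
- By Bini's theorem, the tensor $\sum_{i,j,l\le q}A_{ij}B_{jl}C_{li}$ has border rank at least $q^\omega$.

### 6.1 Third Derivatives and Cost

**Definition 3.** For a nonzero complex polynomial $G$, put
$$\rho(G)=\max_{G(a)\ne0}\ \underline R\big(\partial^3\log G(a)\big),$$
where $\partial^3$ denotes the tensor of third partial derivatives.

By closedness, it suffices to take the maximum over a dense set of complex points $a$. The number $\rho$ is unchanged by nonzero constant factors. It does not increase under affine substitutions or under limits of polynomials of bounded degree, provided the result is nonzero. In particular, $\rho(G^\tau)\le\rho(G)$.

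Consider a path from the root of a computation tree that is followed by at least one input. Its values are rational functions of the input. Let $g_1,\dots,g_L$ be the results of its nonscalar steps. Call a function *available* if it is an affine function of the inputs and the $g_k$. Every value on the path is available.

**Lemma 5.** *There is a nonzero real polynomial $F$ such that, for every available $w\ne0$, the function $Fw$ is a polynomial and $\rho(Fw)\le18L+12$.*

*Proof.* Write $g_k=u_kv_k$ or $g_k=u_k/v_k$, where $u_k$ and $v_k$ are available before step $k$. Put $F_0=1$. Put $F_k=F_{k-1}^2$ for a multiplication and $F_k=F_{k-1}^2v_k$ for a division. By induction, $F_k$ is a nonzero polynomial multiple of $F_{k-1}$, and $F_kg_j$ is a polynomial for all $j\le k$.

Let $F=F_L$. Then $Fw$ is a polynomial, and it is a product of powers of at most $L+1$ available functions $v$.

Let $a$ be a complex point at which all steps are defined and $w(a)\ne0$. Such points are dense. In $\log(Fw)$, replace each $\log v$ by
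$$s-s^2/2+s^3/3,\qquad s=v/v(a)-1.$$
The resulting function $h$ has the same third derivatives at $a$. It is computed with at most $3L+2$ nonscalar steps.

By the Baur–Strassen theorem [4], all first partial derivatives of $h$ are computed with at most $3(3L+2)$ nonscalar steps. Their construction introduces no new divisors, so these steps are defined at $a$.

For a product we have
$$\partial^2(uv)=u\,\partial^2v+v\,\partial^2u+\nabla u\otimes\nabla v+\nabla v\otimes\nabla u .$$
For a quotient $g=u/v$, apply this identity to $u=gv$. Each nonscalar step thus adds at most two matrices of rank one to a spanning set for the Hessians at $a$.

The slices of $\partial^3h(a)$ are the Hessians of the first derivatives of $h$. They lie in the span of $6(3L+2)$ matrices of rank one. Hence the tensor has rank at most $18L+12$. ∎

### 6.2 Multiples of the Vandermonde Determinant

The next lemma is Andrews' theorem [1], stated for $\rho$. As in [1, 2], the proof degenerates a multiple of the determinant to a product of principal minors.

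**Lemma 6.** *Let $X$ be an $r\times r$ matrix of variables. Every nonzero multiple $G\in\mathbb C[X]$ of $\det X$ satisfies $\rho(G)\ge\lfloor r/3\rfloor^\omega$.*

*Proof.* Replacing $G$ by its lowest homogeneous part, we may assume that it is homogeneous. Consider the substitutions $X\mapsto U_-XU_+$, where $U_-$ is invertible lower triangular and $U_+$ is invertible upper triangular. They form a connected solvable algebraic group.

By Borel's theorem [6, Theorem 10.4], such a group has a fixed point in every nonempty projective variety on which it acts. Let $[H]$ be a fixed point in the closure of the orbit of $[G]$. The orbit is constructible, so its Zariski and Euclidean closures agree. Hence $H$ is a nonzero multiple of $\det X$, and $\rho(H)\le\rho(G)$.

The group acts on $H$ by a character, which is a Laurent monomial in the diagonal entries. Let $\Delta_j$ be the leading principal minors of $X$, with $\Delta_0=1$. A generic $X$ factors as $U_-\operatorname{diag}(\Delta_j/\Delta_{j-1})U_+$ with unipotent $U_\pm$. Therefore
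$$H=H(I)\prod_{j=1}^r\Delta_j^{e_j},\qquad e_j\in\mathbb Z .$$
The $\Delta_j$ are distinct irreducible polynomials. Thus all $e_j\ge0$, and $e_r\ge1$.

Put $q=\lfloor r/3\rfloor$ and substitute $X=I+Y$. Here $Y$ is zero except for its leading block
$$\begin{pmatrix}0&A&0\\0&0&B\\C&0&0\end{pmatrix},\qquad A,B,C\in\mathbb C^{q\times q}.$$
The cubic Taylor term of $\log\Delta_j$ is $\frac13\operatorname{tr}Y_j^3$, where $Y_j$ is the leading $j\times j$ block of $Y$. The cubic term of $\log H$ is therefore
$$\sum_{i,j,l\le q}s_l\,A_{ij}B_{jl}C_{li},\qquad s_l=e_{2q+l}+\dots+e_r\ge1 .$$
After rescaling the rows of $C$, this is the matrix multiplication tensor. It is a restriction of $\partial^3\log H(I)$, so $\rho(H)\ge q^\omega$. ∎

**Proposition 2.** *Let $r$ be as in Theorem 3. Then $\det V_\Pi$ has an irreducible real factor $\Phi$ that takes both signs and has the following property. Every nonzero polynomial multiple $G$ of $\Phi$, possibly in additional variables, satisfies $\rho(G)\ge\lfloor r/3\rfloor^\omega$.*

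*Proof.* Take $\tau$ and $\Theta$ from Lemma 1, and choose real nodes $P_1$ with $\Theta(P_1)\ne0$. Put $\sigma_\varepsilon(\delta)=(P_0,P_1)+\varepsilon\delta$, and write $G^*=(G^\tau)^\sigma$. By (1),
$$(\det V_\Pi)^*=\Theta(P_1)\det X .$$
Since $X$ is surjective, its entries are part of a linear coordinate system. In particular, $\det X$ is irreducible. The map $G\mapsto G^*$ is multiplicative, so some irreducible real factor $\Phi$ of $\det V_\Pi$ has $\Phi^*$ proportional to $\det X$. Then $\Phi^*$ takes both signs, and so does $\Phi$.

Let $G$ be a nonzero multiple of $\Phi$. Fix any additional variables at values that keep it nonzero. Then $G^*$ is a nonzero multiple of $\det X$. Fix the coordinates other than the entries of $X$ so that it remains nonzero. None of these operations increases $\rho$, and Lemma 6 applies. ∎

### 6.3 Proofs of the Lower Bounds

Put $c=(c_0/5)^3/18$. Consider a path of cost $L$, with $F$ as in Lemma 5. We claim:
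$$\text{if }\Phi\text{ divides }Fw\text{ for some available }w\neq0,\text{ then }L\ge B(m,n).\tag{6}$$
Indeed, Lemma 5 and Proposition 2 give $18L+12\ge\lfloor r/3\rfloor^\omega$. For $r\ge3$ this implies $L\ge(r/5)^\omega/18-1$, and for $r\le2$ the latter inequality is trivial. Now use $r\ge c_0\sqrt{mN}$ and $\omega\le3$.

*Proof of Theorem 1.* The tree has finitely many paths. It suffices to bound the cost of a path that returns the correct value on a set of positive measure. Its output $w$ then equals $\lambda(Q_{P,f})$ as a rational function. By Cramer's rule,
$$w=\frac{\sum_jf_j\det V_j(P)}{\det V_\Pi(P)},\tag{7}$$
where $V_j$ is $V_\Pi$ with row $j$ replaced by $(\lambda(q_1),\dots,\lambda(q_M))$.

Choose a node $p_j$ on which $\Phi$ depends. The polynomial $\det V_j$ does not depend on $p_j$. It is nonzero, because $\lambda$ can be completed to a basis of the dual of $\Pi$ by point evaluations. Thus $\Phi$ does not divide $\det V_j$, and so it does not divide the numerator in (7).

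Since $Fw$ is a polynomial, $\Phi$ divides $F$. Apply (6) to the available function $1$. ∎

*Proof of Theorem 2.* Consider each branching vertex that is reached by some input and whose test function $w$ is not identically zero. Form the polynomial $Fw$ for the path to that vertex. If $\Phi$ divides one of these finitely many polynomials, then (6) proves the theorem.

Suppose that it divides none of them. Then it does not divide their product. We use the sign change criterion [5, Theorem 4.5.1]: an irreducible real polynomial that takes both signs divides every real polynomial that vanishes on its real zeros. It gives a real zero $P^*$ of $\Phi$ at which none of the polynomials $Fw$ vanishes.

On the run with input $P^*$, every test function is therefore identically zero or nonzero at $P^*$. By continuity, all inputs near $P^*$ follow the same path and receive the same answer. But $P^*$ is not unisolvent, and unisolvent node sets are dense. This is a contradiction. ∎

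## 7 Potential Applications

The following statements concern exact computation in the model of Definition 1, with $m\ge2$ and $n\ge1$.

**A1) Barycentric and Newton forms.** Suppose that an algorithm produces a representation of $Q_{P,f}$ from which one value is obtained at cost $K$. By Theorem 1, producing it costs at least $B(m,n)-K$ for almost all inputs. A barycentric scheme with running time $O(mN)$ after precomputation is envisaged in [10]. At scattered nodes, its precomputation would cost at least $B(m,n)-O(mN)$.

**A2) Mesh-free stencils and quadrature.** Let $\lambda\ne0$, and consider weights with $\sum_{j=1}^Mw_jQ(p_j)=\lambda(Q)$ for all $Q\in\Pi$. They give $\lambda(Q_{P,f})$ after $M$ more multiplications. Computing them therefore costs at least $B(m,n)-M$ for almost all node sets.

**A3) Other notions of degree.** The spaces of Euclidean degree $n$ and of maximum degree $n$ contain $\Pi_{m,n}$ and have dimension $M\le(n+1)^m\le m!\,N$. For fixed $m$, Theorems 1 and 2 give the bound $\Omega(M^{\omega/2})$ for these spaces.

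**A4) Polynomial regression.** Theorem 1 remains true for the least squares fit from $\Pi$ to any number $M'\ge M$ of data points. Let $w$ be the value of $\lambda$ on this fit, and consider a path that computes $w$. Let $\tau_\varepsilon$ replace $(p_i,f_i)$ by $(p_M+\varepsilon p_i,\,f_M+\varepsilon f_i)$ for $i>M$.

At $\varepsilon=0$ the normal equations are generically nonsingular, and $w$ becomes the function $w_0$ in (7). Hence $F^\tau w_0=(Fw)^\tau$ is a polynomial. As before, $\Phi$ divides $F^\tau$. Thus $\rho(F)\ge\lfloor r/3\rfloor^\omega$, and the bound follows as in (6).

**A5) Node optimization.** Fekete points maximize $|\det V_\Pi|$. By (6) with $w=\det V_\Pi$, a single exact evaluation of this determinant costs at least $B(m,n)$ for almost all node sets.

## 8 Discussion and Conclusions

If $\omega>2$, the freedom to choose the nodes, which the method of [10] requires, changes the exponent of exact algebraic interpolation. On Newton grids the problem has quasi-linear cost [11]. For $m\ge2$, almost every perturbation of such a grid, however small, requires $\Omega((mN)^{\omega/2})$ operations.

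As a bound that is uniform in $m$ and $n$, the exponent $\omega/2$ is optimal. Indeed, for $n=1$ the problem is a linear system of order $m+1$. For fixed $m$ we have not determined the exact exponent. In the plane it lies between $\omega/2$ and $(\omega+1)/2$, which are $9/8$ and $13/8$ if $\omega=9/4$. Theorem 3 is optimal up to a constant, so the gap cannot be closed by finding a larger determinant in (1).

Our results concern exact algorithms that use arithmetic operations and comparisons over $\mathbb R$. They do not cover root extraction, bit operations over finite fields, or solvers that stop at a prescribed tolerance. They count all work that depends on the nodes, so they allow fast repeated solves after an expensive precomputation. It remains open whether a similar bound holds when the algorithm may return any interpolant of degree at most $2n$.
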